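# Certified Non-Convex Optimization at the Optimal Cost Through Sums of Squares with Gradient Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization of a periodic function of $d$ variables with $s$ bounded derivatives. We give deterministic algorithms that return an $\varepsilon$-minimizer and a sum-of-squares certificate in time $\varepsilon^{-d/s}$, up to logarithmic factors. The exponent is optimal, and the bound holds for every $s>0$ with no assumption on the minimizers. The certified method of Woodworth, Bach and Rudi takes time $\varepsilon^{-2-7d/(s-d/2-2)}$ and requires non-degenerate minimizers. On such functions, our algorithm based on function values takes polylogarithmic time.

## 1 Introduction

A global optimization method has to answer two questions. Before the run, how much work will a given accuracy take? After the run, what evidence shows that this accuracy was reached? Woodworth, Bach and Rudi (2022), cited below as WBR, call a method *well-designed* when it answers both, with an *a priori* bound and an *a posteriori* certificate.

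We look for such a method for
$$c_*=\min_{x\in[0,1]^d}f(x),$$
where $f$ is real, $1$-periodic and possibly non-convex. If $f$ has $s$ bounded derivatives, accuracy $\varepsilon$ requires order $\varepsilon^{-d/s}$ evaluations in the worst case (Novak, 1988). The aim is to match this number in running time, with a certificate.

Sums of squares have come part of the way. The kernel method of Rudi et al. (2020) reaches error roughly $n^{-s/d+1/2+3/d}$ in time $O(n^{3.5})$, without a certificate. The main result of WBR (Corollary 12) supplies one. For $s=m+d/2+2$ and $m>d/2$, it gives error $O(n^{-m/d})$ in time $O(n^{7+2m/d})$, that is, time $O(\varepsilon^{-2-7d/m})$. Both results assume:

> **(ND)** $f$ has finitely many minimizers, and its Hessian is positive definite at each of them.

Later work improved practical scalability (Beugnot et al., 2023) and the rates for trigonometric polynomials (Bach and Rudi, 2023). Condition (ND) cannot simply be dropped. Taveira Blomenhofer et al. (2026) announced, with formal proofs, that level $t$ of the polynomial hierarchy on the cube has worst-case error $\Theta(t^{-4})$ when $d\ge4$. Their lower bound carries over to the relaxation of WBR, even for an analytic objective.

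**Our Contribution.** We add one linear term to the relaxation of WBR, and obtain the following (see Corollary 9).

- For every $s>0$, and without (ND), a certified $\varepsilon$-minimizer can be computed deterministically in time $\varepsilon^{-d/s}\,\mathrm{polylog}(1/\varepsilon)$. The input can be Fourier coefficients, as in WBR, or function values. The exponent is optimal.
- With function values, the number of evaluations is within a logarithmic factor of what any deterministic certified method needs *on the same function*. Under the hypotheses of WBR, the time is $\mathrm{polylog}(1/\varepsilon)$.

The main tool is Theorem 3: after a small perturbation, every trigonometric polynomial has an exact certificate of linear degree and polynomial norm. We also determine the approximation error of the unmodified relaxation under (ND), improving the rate $t^{-m}$ of WBR to $t^{-m-2}$ (Theorem 1).

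## 2 Deriving a Relaxation Without Assumptions on the Minimizers

Let $e_k(x)=e^{2\pi i k\cdot x}$ and $|k|=\sum_j|k_j|$. Let $\mathcal T_t$ be the complex span of the $e_k$ with $|k|\le t$. The norm $\|u\|_F=\sum_k|\hat u_k|$ dominates $\|u\|_\infty$ and is submultiplicative. With $\phi_t=(e_k)_{|k|\le t}$, the PSD models of bandwidth $t$ are
$$\mathcal G_t=\{g_A=\phi_t^*A\phi_t : A\succeq0\}.$$
These are the sums of terms $|u|^2$ with $u\in\mathcal T_t$. We write
$$f_t=\sum_{|k|\le t}\hat f_ke_k,\qquad \tau_t=\sum_{|k|>t}|\hat f_k|.$$

For $s>0$, let $s_0=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $s_0$ and of the $(s-s_0)$-Hölder constants of those of order $s_0$. By Jackson's theorem (Timan, 1963), $f$ is within $C\|f\|_{C^s}t^{-s}$ of $\mathcal T_t$ in sup norm. Parseval's identity and Cauchy–Schwarz on dyadic shells then give
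$$\tau_t\le C\|f\|_{C^s}\,t^{d/2-s}\qquad(s>d/2).\tag{1}$$
Constants $C_d$ depend only on $d$. Other constants depend only on $d$ and $s$, unless stated otherwise.

### 2.1 The Original Relaxation and Its Limits

WBR bound $c_*$ from below by
$$\bar c_t=\max_{c\in\mathbb R,\ g\in\mathcal G_t}\ c-\|f-c-g\|_F .$$
Taking $c=c_*$ shows that $c_*-\bar c_t$ is at most the distance from $f-c_*$ to $\mathcal G_t$. Under (ND), this distance is governed by the Fourier tail of $f$ itself.

**Theorem 1.** *Let $f$ satisfy (ND) and $\sum_k|k|^2|\hat f_k|<\infty$. There is a constant $C_f$ such that, for all large $t$,*
$$\tau_{2t}\le\min_{g\in\mathcal G_t}\|f-c_*-g\|_F\le C_f\,\tau_t .$$
*In particular, $c_*-\bar c_t=O(t^{-m-2})$ if $f\in C^{m+d/2+2}$, $m>0$, and (ND) holds.*

The proof is in Appendix A. Theorem 8 of WBR truncates the functions in a decomposition $f-c_*=\sum u_j^2$, which have two derivatives fewer than $f$. We truncate first and decompose afterwards.

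Without (ND), the rate saturates. Let $f(x)=P(\cos2\pi x_1,\dots,\cos2\pi x_4)$, where $P$ is the Choi–Lam quartic. For any real trigonometric polynomial $r$, the function $r+\|r\|_F$ is a sum of squares of degree at most $\deg r$. So $f-\bar c_t$ is a sum of squares of degree $O(t)$. This gives a Schmüdgen certificate of degree $O(t)$ for $P-\bar c_t$ (Bach and Rudi, 2023, Section 2.2). Theorem 2.17 of Taveira Blomenhofer et al. (2026) then forces $c_*-\bar c_t=\Omega(t^{-4})$. We use this fact only as motivation for changing the relaxation.

### 2.2 Gradient Multipliers and Exact Certificates

The gradient of a periodic function vanishes at its minimizers. Multiples of the gradient can therefore be added to a certificate, an idea due to Nie et al. (2006) for polynomials.

**Lemma 2.** *Let $q,h_1,\dots,h_d$ be real trigonometric polynomials, $c\in\mathbb R$ and $A\succeq0$. Then*
$$V_q(c,A,h):=c-\|q-c-g_A-h\cdot\nabla q\|_F\le\min q,$$
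*and $V_q$ is concave in $(c,A,h)$.*

*Proof.* Evaluate the residual at a minimizer of $q$, where $\nabla q=0$ and $g_A\ge0$, and use $\|\cdot\|_\infty\le\|\cdot\|_F$. Concavity holds because the residual is affine in $(c,A,h)$. ∎

To make this bound exact, we perturb the objective. Let $p\in\mathcal T_t$ be real, with $t\ge1$ and $\|p\|_F\le1$. For $\delta,\gamma\in(0,1/2]$, put
$$L=\lceil18d^2(4t)^d/\gamma\rceil,\qquad\Omega=\{\delta/L,2\delta/L,\dots,\delta\}^{2d}.$$
For $\omega=(a,b)\in\Omega$, define
$$q(x)=p(x)+\sum_{j=1}^d\big(\delta\cos(4\pi tx_j)+a_j\cos(2\pi x_j)+b_j\sin(2\pi x_j)\big).\tag{2}$$
Thus $\|q-p\|_F\le3d\delta$.

**Theorem 3 (Exact certificates of polynomial norm).** *There is a computable $C_d$ such that, with $R=(2t/(\delta\gamma))^{C_d}$, the following holds for every such $p$ and at least a fraction $1-\gamma$ of the $\omega\in\Omega$. There are $u\in\mathcal T_{2dt}$ and real $h_1,\dots,h_d\in\mathcal T_{4dt}$ with*
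$$q-\min q=|u|^2+h\cdot\nabla q,\qquad\|u\|_F^2\le R,\qquad\|h_j\|_F\le R .$$

The degrees do not depend on $\delta$. The proof is in Appendix B. The high-frequency term in (2) confines the complex critical points of $q$ and gives a stable division by $\nabla q$. The other two terms make all these points well conditioned. We then interpolate a square root of $q-\min q$ at them.

### 2.3 The New Problem and Its A Priori Rate

With $A$ indexed by the frequencies $|k|\le2dt$, and real $h_j\in\mathcal T_{4dt}$, consider
$$\bar c(q)=\max\big\{V_q(c,A,h):\ |c|\le R,\ A\succeq0,\ \operatorname{tr}A\le R,\ \|h_j\|_F\le R\big\}.\tag{3}$$
We take $C_d$ large enough that $R\ge\|q\|_F$. As in WBR, this is a concave problem over a matrix of order $O(t^d)$.

**Corollary 4.** *Scale $f$ so that $\|f\|_F\le1$, take $p=f_t$, and draw $\omega$ uniformly from $\Omega$. Then $\hat c=\bar c(q)-\tau_t-3d\delta$ always satisfies $\hat c\le c_*$. With probability at least $1-\gamma$,*
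$$c_*-\hat c\le2\tau_t+6d\delta .$$

*Proof.* We have $|c_*-\min q|\le\tau_t+3d\delta$. Lemma 2 gives $\bar c(q)\le\min q$. Equality holds for the $\omega$ of Theorem 3, because $|u|^2=g_A$ with $\operatorname{tr}A\le\|u\|_F^2$. ∎

By (1), the choice $\delta=t^{-m-2}/2$ gives the rate $t^{-m-2}$ uniformly over a ball of $C^{m+d/2+2}$, without (ND).

## 3 Solving the Problem in Near-Linear Time

Solving (3) at full bandwidth takes time polynomial in $t^d$. To reach near-linear time, we apply (3) on small cubes, where a low degree suffices.

Time is counted in bit operations. Input data are read to the required precision, and rounding errors are included in the stated tolerances.

**Lemma 5 (Local solver).** *Let $P$ be a real polynomial of total degree at most $K\ge1$, whose coefficients have absolute sum at most $B$. Let $0<\varepsilon\le B$. A deterministic algorithm returns $\ell\in\mathbb R$ and $y\in[-1,1]^d$ with*
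$$\ell\le\min_{[-1,1]^d}P\le P(y)\le\ell+\varepsilon,$$
*together with a certificate for the first inequality, of the form in Lemma 2. It takes time $(2K)^{C_d}\log^{C}(4B/\varepsilon)$, where $C$ is an absolute constant.*

*Proof.* Scale so that $B=1$. We first compute a lower bound with a given accuracy $\xi\le1$.

The function $p(x)=P(\cos2\pi x_1,\dots,\cos2\pi x_d)$ lies in $\mathcal T_K$, has $\|p\|_F\le1$, and has the same minimum as $P$. Take $t=K$, $\gamma=1/2$ and $\delta=\xi/(6d+2)$. For *every* $\omega\in\Omega$, solve (3) to accuracy $\delta$, evaluate the objective from below to accuracy $\delta$, and subtract $3d\delta$. By Lemma 2, each result is a lower bound on $\min P$. By Theorem 3, the largest is at least $\min P-\xi$.

There are $(2K)^{C_d}$ problems, each with $(2K)^{C_d}$ real variables. The feasible set is a convex body with explicit inner and outer balls, and the objective is concave and Lipschitz. The ellipsoid method therefore solves each problem in time polynomial in its dimension and in $\log(R/\delta)$ (Grötschel et al., 1988, Chapter 4). Running it to slightly higher accuracy and adding a small multiple of the identity makes the rational matrix $A$ exactly positive semidefinite.

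To find $y$, put $j_*=\lceil\log_2(2K/\varepsilon)\rceil$ and $\xi=\varepsilon/(2j_*+2)$. Let $\ell$ be the bound for the whole cube. Split the cube into $2^d$ equal subcubes, keep the one with the smallest computed bound, and do this $j_*$ times. The substitutions $y_j\mapsto(y_j\pm1)/2$ do not increase the absolute sum of the coefficients, so the same procedure applies at each step.

Each step raises the minimum over the current cube by at most $\xi$. Also $\sum_j|\partial_jP|\le K$ on $[-1,1]^d$. So the center $y$ of the last cube satisfies
$$P(y)\le\ell+(j_*+1)\xi+K2^{-j_*}\le\ell+\varepsilon.\qquad∎$$

**From Fourier coefficients.** The first algorithm accepts any trigonometric approximation of $f$ with a known error bound. In the setting of WBR, one can take $p=f_t$ and $\eta\ge\tau_t$.

**Theorem 6.** *Let $f$ be continuous and periodic. Suppose we are given a real $p\in\mathcal T_t$ and bounds $\|f-p\|_\infty\le\eta$ and $\|p\|_F\le B$. For $0<\varepsilon\le B$, a deterministic algorithm returns $\hat x$ and $\hat c$ with*
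$$\hat c\le c_*\le f(\hat x)\le\hat c+2\eta+\varepsilon$$
*in time $C_d\,t^d\log^{C_d}(4tB/\varepsilon)$.*

*Proof.* Let $G$ be the power of two in $[4t,8t)$. Cover the torus by the cubes $x=(\nu+y/2)/G$, where $\nu\in\{0,\dots,G-1\}^d$ and $y\in[-1,1]^d$. On cube $\nu$, the Taylor polynomial of $p$ of degree $K=\lceil\log_2(8B/\varepsilon)\rceil$ is
$$P_\nu(y)=\sum_{|\alpha|\le K}y^\alpha\sum_k\hat p_k\frac{(i\pi k/G)^\alpha}{\alpha!}\,e_k(\nu/G).$$
Since $\pi|k|/G\le1$, its error is at most $B/(K+1)!\le\varepsilon/8$, and its coefficients have absolute sum at most $eB$.

For each $\alpha$, one fast Fourier transform computes the inner sum for all $\nu$. We use enough bits that the coefficient errors of each $P_\nu$ sum to at most $\varepsilon/8$. This takes $O(\log(4tB/\varepsilon))$ bits.

Apply Lemma 5 to each rounded $P_\nu$, with bound $3B$ and accuracy $\varepsilon/2$, obtaining $(\ell_\nu,y_\nu)$. For the $\nu$ with the smallest $\ell_\nu$, return
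$$\hat c=\ell_\nu-\varepsilon/4-\eta,\qquad\hat x=(\nu+y_\nu/2)/G.$$
Each rounded $P_\nu$ is within $\eta+\varepsilon/4$ of $f$ on its cube, which gives the inequalities. The work consists of at most $(K+1)^d$ transforms and $G^d$ local problems. ∎

**From function values.** When $f$ can be evaluated, we refine only the cubes that may contain a minimizer. Suppose $\|f\|_{C^s}\le M$, with $M$ known.

Let $Q\subset[0,1]^d$ be a closed dyadic cube of side $2^{-j}$. Interpolate $f$ on a fixed tensor grid of $(s_0+1)^d$ nodes rescaled to $Q$, using values accurate to $M2^{-js}$. Interpolation reproduces the Taylor polynomial of degree $s_0$, and its norm does not depend on $Q$. So the interpolant is within $C_1M2^{-js}$ of $f$ on $Q$, for a computable $C_1$. In the coordinates $[-1,1]^d$, its coefficients are $O(M)$.

Apply Lemma 5 with accuracy $M2^{-js}$, and subtract $C_1M2^{-js}$ from the lower bound. With $\kappa=2C_1+1$, this gives $c_Q\in\mathbb R$ and $x_Q\in Q$ such that
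$$c_Q\le\min_Qf\le f(x_Q)\le c_Q+\kappa M2^{-js}.\tag{4}$$

> **Algorithm 1.** Start from $\mathcal L_0=\{[0,1]^d\}$. For $j=0,1,\dots$:
> 1. Compute $(c_Q,x_Q)$ for all $Q\in\mathcal L_j$, and let $\beta_j=\min_{Q\in\mathcal L_j}c_Q$.
> 2. If $\kappa M2^{-js}\le\varepsilon$, return $\hat c=\beta_j$ and the corresponding $\hat x=x_Q$.
> 3. Otherwise, let $\mathcal L_{j+1}$ consist of the children of the cubes with $c_Q\le\beta_j+\kappa M2^{-js}$.

The cost depends on how much of the domain is nearly optimal. Let $\mathcal N_j$ be the number of closed dyadic cubes $Q$ of side $2^{-j}$ with $\min_Qf\le c_*+M2^{-js}$. Define
$$S(f,\varepsilon)=\sum_{j\ge0:\ M2^{-js}\ge\varepsilon}\mathcal N_j .$$

**Theorem 7.** *Let $\|f\|_{C^s}\le M$ and $0<\varepsilon\le M/2$. The output of Algorithm 1 satisfies $\hat c\le c_*\le f(\hat x)\le\hat c+\varepsilon$. The algorithm uses $O(S(f,\varepsilon))$ evaluations and time $S(f,\varepsilon)\,\mathrm{polylog}(M/\varepsilon)$.*

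*Proof.* By (4), $c_*\le\beta_j+\kappa M2^{-js}$. A discarded cube therefore has $c_Q>c_*$ and contains no minimizer. Hence $\beta_j\le c_*$ at every level, and the output is correct.

A cube kept at level $j$ satisfies $\min_Qf\le c_*+2\kappa M2^{-js}$. Fix an integer $j_0$ with $2^{j_0s}\ge2\kappa$. For $j\ge j_0$, the ancestor of this cube at level $j-j_0$ is counted by $\mathcal N_{j-j_0}$. Thus
$$|\mathcal L_{j+1}|\le2^{d(j_0+1)}\mathcal N_{j-j_0}.$$
The algorithm goes beyond level $j$ only if $\kappa M2^{-js}>\varepsilon$, and then $\mathcal N_{j-j_0}$ is a term of $S(f,\varepsilon)$. The levels up to $j_0$ contain $O(1)$ cubes, and $\mathcal N_0=1$. So $O(S(f,\varepsilon))$ cubes are visited. Each needs $O(1)$ evaluations and one call to Lemma 5 with bounded degree. ∎

## 4 A Posteriori Certification and Its Cost

Both algorithms produce a cover of the torus by cubes, each with a certified lower bound of at least $\hat c$. For Algorithm 1, the cover consists of the last list and the discarded cubes.

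The certificate on a cube is a rational tuple $(\delta,\omega,c,A,h)$. To check it, one rebuilds the local polynomial, tests $A\succeq0$ in exact arithmetic, and bounds the finite sum in Lemma 2. The check is deterministic, needs no optimization, and does not rely on Theorem 3. It fits within the time bounds above. Its only premise is the bound $\eta$ or $M$, which plays the role of the tail or derivative bound in WBR.

The next result shows how much information any valid lower bound requires. Call a deterministic algorithm *sound* if its output satisfies $\hat c\le\min f$ for every periodic $f$ with $\|f\|_{C^s}\le M$.

**Theorem 8.** *There is $c>0$ such that the following hold for $0<\varepsilon\le M/2$ and every sound algorithm.*

*(a) If on $f=0$ it returns $\hat c\ge-\varepsilon$ after querying $n$ real linear functionals of $f$, then $n+1\ge c(M/\varepsilon)^{d/s}$.*

*(b) Suppose it queries only function values. Let $f$ be any periodic function with $\|f\|_{C^s}\le M/2$. If on $f$ it returns $\hat c\ge c_*-\varepsilon$ after $n$ evaluations, then*
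$$n+1\ge c\,S(f,\varepsilon)/\log(M/\varepsilon).$$

Part (a) is classical (Novak, 1988). Part (b) extends to every smoothness the instance-dependent approach of Bachoc et al. (2021) for Lipschitz functions. Both are proved in Appendix C.

## 5 The Combined Guarantees

The argument has three parts:

1. Lemma 2 and Theorem 3 give certificates that are always valid and, for most perturbations, exact.
2. Theorems 6 and 7 compute them at polylogarithmic cost per input datum.
3. Theorem 8 bounds the number of data from below.

Together they give our main result.

**Corollary 9.** *Let $d\ge1$, $s>0$ and $0<\varepsilon\le M/2$. There are deterministic algorithms which, for every periodic $f$ with $\|f\|_{C^s}\le M$, return $\hat x$, $\hat c$ and a certificate of $\hat c\le c_*$, with*
$$\hat c\le c_*\le f(\hat x)\le\hat c+\varepsilon .$$

*(a) The first reads $O((M/\varepsilon)^{d/s})$ Fourier coefficients and takes time $(M/\varepsilon)^{d/s}\,\mathrm{polylog}(M/\varepsilon)$.*

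*(b) The second reads $O(S(f,\varepsilon))$ function values and takes time $S(f,\varepsilon)\,\mathrm{polylog}(M/\varepsilon)$. Always $S(f,\varepsilon)\le2(M/\varepsilon)^{d/s}$. If $s>2$ and (ND) holds, then $S(f,\varepsilon)\le C_{f,M}\log(M/\varepsilon)$.*

*No sound algorithm achieves a worst-case exponent below $d/s$. On each $f$ with $\|f\|_{C^s}\le M/2$, the number of evaluations in (b) is optimal among sound algorithms up to a factor $O(\log(M/\varepsilon))$.*

*Proof.* (a) Use the de la Vallée Poussin mean
$$\hat p_k=\hat f_k\prod_j\min\{1,(2-|k_j|/r)_+\}.$$
In one variable, its kernel is twice a Fejér kernel minus another. So the map $f\mapsto p$ has sup norm at most $3^d$. It fixes $\mathcal T_r$, so Jackson's theorem gives $\|f-p\|_\infty\le\eta:=CMr^{-s}$. Choose $r=O((M/\varepsilon)^{1/s})$ with $\eta\le\varepsilon/3$. Apply Theorem 6 with $t=2dr$, $B=(4r)^dM$ and accuracy $\varepsilon/3$.

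(b) Apply Theorem 7. The first bound on $S$ follows from $\mathcal N_j\le2^{jd}$. Under (ND), we have $f-c_*\ge\lambda\operatorname{dist}(\cdot,Z)^2$ for some $\lambda>0$, where $Z$ is the finite set of minimizers. A cube counted by $\mathcal N_j$ is then within distance $\sqrt{M/\lambda}\,2^{-j}$ of $Z$. So $\mathcal N_j$ is bounded in $j$.

The optimality statements are Theorem 8. ∎

For example, take $s=2d+2$, so that $m=3d/2$. The bound of WBR is $O(\varepsilon^{-20/3})$ under (ND). Ours is $O(\varepsilon^{-1/2})$ without (ND), from the same kind of input.

## 6 Discussion

**Relation to gradient-ideal certificates.** Certificates modulo the gradient ideal are due to Nie et al. (2006). The use of interpolation on a finite variety goes back to Parrilo (2002). Adding a small dominant term to make the critical set finite is an idea of Hanzon and Jibetean (2003), combined with semidefinite programming by Jibetean and Laurent (2005). Magron et al. (2023) and Bender et al. (2025) study exact rational certificates of this kind, the latter with perturbations.

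The new point in Theorem 3, to our knowledge, is a polynomial bound on the *magnitude* of the coefficients, uniform over all inputs and at linear degree. Since the $F$ norm absorbs rounding errors, logarithmically many bits per coefficient suffice.

**Relation to branch and bound.** Bounding a function through the range of a local interpolant is classical (Cornelius and Lohner, 1984). So is the computation of local Taylor expansions by fast Fourier transforms (Anderson and Dahleh, 1996). Algorithm 1 follows the certified tree search of Bachoc et al. (2021), with bounds of order $s$ in place of Lipschitz bounds. A decision procedure for the reals (Renegar, 1992) could also solve the local problems in polynomial time, but would not return a sum-of-squares certificate.

**Limitations.** The dimension is fixed throughout. Our constants grow at least exponentially with $d$, and the power of the logarithm in Theorem 6 depends on $d$. The polylogarithmic time under (ND) uses function values, and we do not claim it for Fourier input. We have not tested the algorithms numerically.

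## A Proof of Theorem 1

Here and in Appendix B, we put $z_j=e^{2\pi ix_j}$ and regard trigonometric polynomials as Laurent polynomials on $(\mathbb C^*)^d$. Let $\varrho(\zeta)=\max_j\max\{|\zeta_j|,|\zeta_j|^{-1}\}$.

In one variable, $(z^k-\zeta^k)/(z-\zeta)$ is a sum of $|k|$ terms $\pm z^i\zeta^{i'}$ with $|i|,|i'|\le|k|$. Changing one coordinate at a time therefore gives, linearly in $v\in\mathcal T_D$,
$$v(z)-v(\zeta)=\sum_{l=1}^dv_l(z)(z_l-\zeta_l),\qquad v_l\in\mathcal T_D,\qquad\|v_l\|_F\le D\varrho(\zeta)^D\|v\|_F.\tag{5}$$
Differentiating at $\zeta$ shows that $v_l(\zeta)=\partial v/\partial z_l(\zeta)$.

We use the following case of a theorem of Scheiderer (2003), in the form given by Marshall (2008, Theorem 9.5.3):

> *A non-negative trigonometric polynomial with finitely many zeros, each with positive definite Hessian, is a sum of squares of trigonometric polynomials.*

The lower bound in Theorem 1 holds because $\mathcal G_t\subset\mathcal T_{2t}$. We prove the upper bound. Constants may now depend on $f$. The $F$ norm of a vector or matrix is the sum of the norms of its entries.

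**Step 1. Dividing at the minimizers.** Let $Z$ be the set of minimizers. In the ring of real trigonometric polynomials, let $\mathfrak m_\zeta$ be the ideal of $\zeta\in Z$. Let $w$ be a finite vector of generators of $I=\bigcap_\zeta\mathfrak m_\zeta=\prod_\zeta\mathfrak m_\zeta$.

Elements of $I$ can have arbitrary gradients on $Z$, so $|w|$ is comparable to the distance to $Z$. By (ND), $f-c_*\ge4\lambda|w|^2$ for some $\lambda>0$.

We claim that every real trigonometric polynomial $v$ can be written, linearly in $v$, as
$$v=\alpha(v)+\beta(v)^\top w+w^\top H(v)w.\tag{6}$$
Here $\alpha(v)$ and $\beta(v)$ have degree at most $C$, $H(v)$ has degree at most $\deg v+C$, and
$$\|\alpha(v)\|_F\le C\max_Z|v|,\qquad\|\beta(v)\|_F\le C\max_Z|\nabla v|,\qquad\|H(v)\|_F\le C\sum_k|k|^2|\hat v_k|.$$

To see this, apply (5) twice to each monomial $z^k$ at $\zeta\in Z$. This gives its first-order Taylor expansion, plus multiples of $(z_l-\zeta_l)(z_{l'}-\zeta_{l'})$ whose coefficients have degree at most $|k|$ and norm at most $|k|^2$.

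By comaximality, there are $\chi_\zeta\in\prod_{\zeta'\ne\zeta}\mathfrak m_{\zeta'}^2$ with $\sum_\zeta\chi_\zeta=1$. Multiply the expansion of $v$ at $\zeta$ by $\chi_\zeta$, and sum over $\zeta$. The fixed functions $\chi_\zeta(z_l-\zeta_l)$ and $\chi_\zeta(z_l-\zeta_l)(z_{l'}-\zeta_{l'})$ lie in the complexifications of $I$ and $I^2$. Expressing them in terms of $w$ and taking real parts gives (6).

**Step 2. A fixed sum of squares.** Let $v_t=f_t-c_*$, $\alpha_t=\alpha(v_t)$ and $\beta_t=\beta(v_t)$. Both $f-c_*$ and its gradient vanish on $Z$. Hence, using Cauchy–Schwarz,
$$\|\alpha_t\|_F\le C\tau_t,\qquad\|\beta_t\|_F^2\le C\Big(\sum_{|k|>t}|k||\hat f_k|\Big)^2\le C\tau_t.\tag{7}$$

Fix $t_0$ such that $E_t=H(v_t-v_{t_0})$ has $\|E_t\|_F\le\lambda$ for all $t\ge t_0$. Letting $t\to\infty$ in (6) gives $w^\top H(v_{t_0})w\ge3\lambda|w|^2$. Thus
$$g_0=w^\top H(v_{t_0})w-2\lambda|w|^2$$
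vanishes on $Z$ and is at least $\lambda|w|^2$. By the cited theorem, it is a sum of squares. It does not depend on $t$.

**Step 3. Absorbing the remaining frequencies.** By (6),
$$v_t=g_0+\big(\lambda|w|^2+w^\top E_tw\big)+\lambda\Big|w+\frac{\beta_t}{2\lambda}\Big|^2+\alpha_t-\frac{|\beta_t|^2}{4\lambda}.$$
The function $w^\top E_tw$ is a sum of terms
$$\rho\operatorname{Re}(e^{i\theta}e_k)w_aw_b=\tfrac\rho2|w_a+e^{i\theta}e_kw_b|^2-\tfrac\rho2(w_a^2+w_b^2),$$
with weights $\rho\ge0$ of total at most $\lambda$. So $\lambda|w|^2$ absorbs all the negative parts.

Write $k=k'-k''$ with $|k'|,|k''|\le(|k|+1)/2$, and multiply inside each modulus by $e_{k''}$. The functions being squared then have degree at most $t/2+C$.

For large $t$, the first three terms of $v_t$ therefore sum to some $g\in\mathcal G_t$. By (7), $\|f-c_*-g\|_F\le C\tau_t$. The last statement of the theorem follows from (1), which also gives the required summability. ∎

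## B Proof of Theorem 3

Put $T=2t$ and $N=(2T)^d$. Call a quantity *polynomially bounded* if it is at most $(2t/(\delta\gamma))^{C_d}$. Until Step 6, we allow complex parameters in the polydisc
$$\Delta=\{\omega\in\mathbb C^{2d}:\|\omega\|_\infty<2\delta\}.$$

The complex critical points of $q$ are the zeros of $F=(F_1,\dots,F_d)$, where
$$F_j=\frac{z_j}{\delta t}\frac{\partial q}{\partial z_j}=z_j^T-z_j^{-T}+r_j,\qquad r_j\in\mathcal T_t,\qquad\|r_j\|_F\le\frac{t+4\delta}{\delta t}\le\frac3\delta .$$
Each $r_j$ is affine in $\omega$. With $\mathbf e_j$ the $j$th coordinate vector,
$$\frac{\partial F}{\partial a_j}=\frac{z_j-z_j^{-1}}{2\delta t}\,\mathbf e_j,\qquad\frac{\partial F}{\partial b_j}=\frac{z_j+z_j^{-1}}{2i\delta t}\,\mathbf e_j.\tag{8}$$
By the parallelogram law, at least one of $|z_j\pm z_j^{-1}|$ is at least $1$.

Let $J=\det(\partial F/\partial z)$, which lies in $\mathcal T_{3dt}$. A zero $\zeta$ of $F$ is *simple* if $J(\zeta)\ne0$.

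**Step 1. Locating and counting the zeros.** Let $\zeta$ be a zero and $\varrho=\varrho(\zeta)$. The equation $F_j=0$, for an index $j$ attaining $\varrho$, gives $\varrho^{2t}\le1+3\varrho^t/\delta$. Hence
$$\varrho(\zeta)^t\le4/\delta.\tag{9}$$

The same bound holds when all $r_j$ are multiplied by $\theta\in[0,1]$. So the Brouwer degree on the relatively compact open set $\{\varrho^t<5/\delta\}$ does not depend on $\theta$. At $\theta=0$ there are $N$ zeros, all simple. A simple zero of a holomorphic map has local degree $+1$. Therefore, whenever all zeros of $F$ are simple, there are exactly $N$ of them.

**Step 2. Dividing by the gradient.** Let $\mathcal V\subset\mathcal T_{2dt}$ be the span of the $N$ monomials $z^k$ with $-T<k_j\le T$ for all $j$.

For any other monomial, let $j$ be the first index violating this condition. Put $\sigma=\operatorname{sign}k_j$ and $k'=k-\sigma T\mathbf e_j$. Then $|k'|=|k|-T$, and
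$$z^k=\sigma z^{k'}F_j-\sigma z^{k'}r_j+z^{k-2\sigma T\mathbf e_j}.$$
The middle term has degree at most $|k|-t$, and the last has degree at most $|k|$. Repeating the rule on the last term brings it into $\mathcal V$ after at most $|k|/(2T)+d/2$ steps. This number is at most $2d$ when $|k|\le5dt$.

Apply this to every monomial of $v\in\mathcal T_D$, where $D\le5dt$. One such round produces:

- multiples of the $F_j$, with coefficients in $\mathcal T_D$ of total norm at most $2d\|v\|_F$;
- an element of $\mathcal V$;
- a remainder of degree at most $D-t$ and norm at most $(6d/\delta)\|v\|_F$.

After at most $5d$ rounds, the remainder lies in $\mathcal V$. We obtain
$$v=\sum_jH_jF_j+\operatorname{red}(v),\qquad\operatorname{red}(v)\in\mathcal V,\qquad H_j\in\mathcal T_D,\qquad\|H_j\|_F\le C_d\,\delta^{-5d}\|v\|_F.\tag{10}$$
The map $\operatorname{red}$ is linear. Its matrix entries are polynomials in $\omega$ of degree at most $5d$, since each round introduces one factor $r_j$.

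**Step 3. Interpolating.** We use the classical Bezoutian construction. At a simple zero $\zeta$, formula (5) gives $F(z)=W_\zeta(z)(z-\zeta)$. The matrix $W_\zeta$ has entries in $\mathcal T_T$, and $\det W_\zeta(\zeta)=J(\zeta)$. Put
$$\Lambda_\zeta=\frac{\det W_\zeta}{J(\zeta)}\in\mathcal T_{2dt}.$$
Then $\Lambda_\zeta(\zeta)=1$. At any other zero $\zeta'$, the matrix $W_\zeta(\zeta')$ annihilates $\zeta'-\zeta$, so $\Lambda_\zeta(\zeta')=0$. By (5) and (9), $\|\det W_\zeta\|_F$ is polynomially bounded.

Suppose that all zeros are simple. The polynomials $\operatorname{red}(\Lambda_\zeta)$ show that evaluation at the zeros maps $\mathcal V$ onto $\mathbb C^N$. Since $\dim\mathcal V=N$, this map is a bijection.

**Step 4. A discriminant.** Let $\mathcal D(\omega)$ be the determinant of the map $v\mapsto\operatorname{red}(Jv)$ on $\mathcal V$. This is well defined because $J\mathcal V\subset\mathcal T_{5dt}$. Since $J$ has degree at most $d$ in $\omega$, the polynomial $\mathcal D$ has degree at most $6dN$.

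Evaluation at a zero $\zeta$ is a nonzero left eigenvector of this map, with eigenvalue $J(\zeta)$. So $\mathcal D(\omega)\ne0$ implies that all zeros are simple. Conversely, if all zeros are simple, Step 3 gives $\mathcal D(\omega)=\prod_\zeta J(\zeta)\ne0$.

By (8), the map $(z,\omega)\mapsto F$ is a submersion. By the parametric form of Sard's theorem, all zeros are simple for almost every $\omega\in\Delta$. Hence $\mathcal D$ is not the zero polynomial.

**Step 5. Conditioning.** Call $\omega\in\Omega$ *good* if $\mathcal D$ has no zero on any of the $2d$ open complex discs of radius $\delta/(2L)$ centered at $\omega$ in the coordinate directions. These discs lie in $\Delta$.

By the Schwartz–Zippel lemma, $\mathcal D$ vanishes on at most a fraction $6dN/L$ of $\Omega$. This accounts for all points of coordinate lines on which $\mathcal D$ vanishes identically. On any other coordinate line, $\mathcal D$ has at most $6dN$ roots, and the $L$ discs are disjoint. So the fraction of points that are not good is at most
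$$(2d+1)\,6dN/L\le\gamma .$$

Fix a good $\omega$ and one of its discs. Over each point of the disc there are exactly $N$ zeros, all simple. By the implicit function theorem they form a covering of the disc, which is simply connected. So each zero $\zeta$ extends holomorphically to the whole disc.

The coordinates of this extension are bounded by $4/\delta$, by (9). Cauchy's estimate then bounds the coordinates of its derivative $\dot\zeta$ at the center by $8L/\delta^2$.

Differentiating $F=0$ along the two discs with index $j$ gives, respectively,
$$\frac{\partial F}{\partial z}\,\dot\zeta=-\frac{\partial F}{\partial a_j},\qquad\frac{\partial F}{\partial z}\,\dot\zeta=-\frac{\partial F}{\partial b_j}.$$
By (8), one of these right-hand sides is a multiple of $\mathbf e_j$ of length at least $1/(2\delta t)$. So the entries of the $j$th column of $(\partial F/\partial z)^{-1}$ at $\zeta$ are bounded by $16tL/\delta$. This holds for every $j$, and hence
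$$|J(\zeta)|^{-1}\le d!\,(16tL/\delta)^d.$$
Thus every $\|\Lambda_\zeta\|_F$ is polynomially bounded.

**Step 6. Building the certificate.** Keep $\omega$ good. It is real, so $q$ is real on the torus. Define
$$\zeta^\sharp=(1/\bar\zeta_j)_j,\qquad v^\sharp(z)=\overline{v(z^\sharp)}.$$
The map $v\mapsto v^\sharp$ preserves degree and $F$ norm, and $v^\sharp=\bar v$ on the torus. It fixes $q$ and the functions $\partial q/\partial x_j=2\pi i\delta tF_j$. So $\zeta\mapsto\zeta^\sharp$ permutes the zeros of $F$, and its fixed points are the zeros on the torus.

Let $q_*=\min q$. At a zero on the torus, put $u_\zeta=\sqrt{q(\zeta)-q_*}$, which is real. In each remaining pair $\{\zeta,\zeta^\sharp\}$, choose one member $\zeta$, and put $u_\zeta=q(\zeta)-q_*$ and $u_{\zeta^\sharp}=1$. Since $q(\zeta^\sharp)=\overline{q(\zeta)}$, every zero satisfies
$$u_\zeta\,\overline{u_{\zeta^\sharp}}=q(\zeta)-q_* .$$

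Let $u=\sum_\zeta u_\zeta\Lambda_\zeta\in\mathcal T_{2dt}$. By (9), $|q(\zeta)|\le(4/\delta)^2\|q\|_F$. With Step 5, this shows that $\|u\|_F$ is polynomially bounded.

The polynomial $v=q-q_*-uu^\sharp\in\mathcal T_{4dt}$ vanishes at all zeros of $F$. So does $\operatorname{red}(v)$, and Step 3 gives $\operatorname{red}(v)=0$. On the torus, (10) now reads
$$q-q_*-|u|^2=\sum_j\frac{H_j}{2\pi i\delta t}\,\frac{\partial q}{\partial x_j}.$$
Taking real parts gives the required identity with $h_j=\operatorname{Re}\big(H_j/(2\pi i\delta t)\big)\in\mathcal T_{4dt}$. By (10), the norms $\|h_j\|_F$ are polynomially bounded. All the bounds above are explicit, so $C_d$ is computable. ∎
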